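# Structured Learning Beyond Tight Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza and Pereira proved that the structured perceptron with LP-relaxed inference makes at most $R^2/\gamma^2$ mistakes if some weight vector makes the relaxation tight, with margin $\gamma$, on every instance. We obtain the same bound, rounded up, when that weight vector only admits a branch-and-bound tree with $S$ leaves. The tree is never shown to the learner and may depend arbitrarily on the unknown weights. With $n$ branching variables, our randomized inference procedure takes time $\exp\big(\tilde O(\sqrt{n\log(2SR/\gamma)})\big)$. If the branching decisions come from a known menu of width $W$, it takes time polynomial in $W$, $S$ and $R/\gamma$. A counterexample shows that both costs are nearly necessary. For learners that access the relaxation through a separation oracle, the first exponent is optimal up to a logarithmic factor, and polynomial dependence on $W$ cannot be avoided.

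## 1 Introduction

The structured perceptron converges on any data that are separable with a margin [2], but it needs exact inference, which can take exponential time. Kulesza and Pereira [1] showed that approximate inference can destroy this guarantee. They also identified a case in which it survives. Their Theorem 1 bounds the number of mistakes under linear programming (LP) inference by $R^2/\gamma^2$, provided that a unit vector $\mathbf w^*$ scores each correct labeling $\gamma$ above every other vertex of the relaxed polytope.

One high-scoring fractional vertex is enough to violate this hypothesis, although a solver could remove such a vertex by branching once. It is therefore natural to assume only that branch-and-bound is fast when it is given $\mathbf w^*$. The difficulty is that solvers use the objective to choose where to branch. A learner with the wrong weights explores a different tree, and the labels do not say which tree it should have explored.

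We first show that this difficulty is real. There are problems on which $\mathbf w^*$ has trees of polynomial size, while every learner with oracle access to the relaxation needs nearly $\exp(\sqrt n)$ calls to match the perceptron bound.

Our main result, Theorem 2, shows that the difficulty is no worse than this. We give an inference procedure with which the unmodified perceptron makes at most $\lceil R^2/\gamma^2\rceil$ mistakes, whatever branching rule produced the trees. It runs in time $2^{\tilde O(\sqrt n)}$ when $SR/\gamma$ is polynomial, and in time $2^{o(n)}$ whenever $SR/\gamma=2^{o(n)}$. A second version runs in polynomial time for several families of weight-dependent branching rules. The hypothesis of [1] is the case $S=1$.

## 2 Setting

Each input $\mathbf x$ comes with a rational polytope $P=P(\mathbf x)\subseteq[0,1]^\ell$, whose integral points are the *labelings*, and with a feature map $\Phi(\mathbf x,\mathbf z)\in\mathbb R^d$ that is linear in $\mathbf z$. We designate $n$ *branching coordinates* and assume that any point of $P$ that is integral on them is a labeling. For the local polytope of a Markov random field, the single-variable indicators have this property. For a general 0/1 program we can take $n=\ell$.

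Given weights $\mathbf w$ and a correct labeling $\mathbf y$, write
$$s(\mathbf z)=\mathbf w\cdot\Phi(\mathbf x,\mathbf z),\qquad \Delta(\mathbf z)=\Phi(\mathbf x,\mathbf y)-\Phi(\mathbf x,\mathbf z).$$
Throughout, $R$ bounds $\|\Delta(\mathbf z)\|$ at the vertices of $P$, and hence on all of $P$, for every instance.

The perceptron starts from $\mathbf w=\mathbf 0$. In each round it predicts a point $\hat{\mathbf z}\in P$ and then sees $\mathbf y$. If $\hat{\mathbf z}\ne\mathbf y$, it has made a mistake and adds $\Delta(\hat{\mathbf z})$ to $\mathbf w$. In particular, every fractional prediction is a mistake.

A *node* $\alpha$ is a 0/1 assignment to $|\alpha|$ of the branching coordinates. The others are *free*, and $\alpha$ is *complete* if none is free. The points of $P$ that agree with $\alpha$ form a face $P_\alpha$, possibly empty. If $\alpha$ is complete, this face is empty or a single labeling. Splitting $\alpha$ on a free coordinate $i$ gives the children $\alpha^{i0}$ and $\alpha^{i1}$.

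A *weighted point* at $\alpha$ is a pair $(\mu_\alpha,\boldsymbol\zeta_\alpha)$ that either equals $(0,\mathbf 0)$ or has mass $\mu_\alpha>0$ and satisfies $\boldsymbol\zeta_\alpha/\mu_\alpha\in P_\alpha$. Weighted points are *consistent* across a split if
$$(\mu_\alpha,\boldsymbol\zeta_\alpha)=(\mu_{\alpha^{i0}},\boldsymbol\zeta_{\alpha^{i0}})+(\mu_{\alpha^{i1}},\boldsymbol\zeta_{\alpha^{i1}}).\tag{1}$$

We access $P$ through a *separation oracle*, which accepts a query point or returns a defining inequality that the point violates. An explicit LP supplies such an oracle. The *instance size* $\sigma$ bounds $\ell$, $d$, and the encoding lengths of $\Phi(\mathbf x,\cdot)$ and of each defining inequality. An oracle call counts as one step, as does a draw from an explicit rational distribution.

We use the following result [4, Theorem 6.4.9 and Section 6.5]. Given a separation oracle for a polytope in $\mathbb R^N$ defined by inequalities of encoding length at most $\varphi$, one can find an optimal vertex, or detect emptiness, in time polynomial in $N$, $\varphi$ and the encoding length of the objective. The vertices have encoding length polynomial in $N$ and $\varphi$.

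## 3 Separability under branching

A *tree at* $\rho$ is obtained from the node $\rho$ by repeatedly splitting leaves. When no root is named, it is the empty assignment $\emptyset$.

**Definition 1.** *A tree is a **$\gamma$-certificate** for $\mathbf w^*$ on $(\mathbf x,\mathbf y)$ if, for each leaf $\lambda$, every vertex $\mathbf z\neq\mathbf y$ of $P_\lambda$ satisfies $\mathbf w^*\cdot\Delta(\mathbf z)\ge\gamma$. A sequence of instances is **$(S,\gamma)$-separable** if one unit vector $\mathbf w^*$ has, on each instance, a $\gamma$-certificate with at most $S$ leaves.*

Suppose branch-and-bound is run with weights $\mathbf w^*$ and any branching rule, discarding a node only when it is infeasible or its LP value is at least $\gamma$ below the score of $\mathbf y$. If the search isolates $\mathbf y$, its tree is a certificate. For $S=1$, Definition 1 is the algorithmic separability assumed in [1, Theorem 1]. For $S=2^n$ it is the ordinary separability assumed in [2].

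### 3.1 Branching and tighter relaxations

Small trees can succeed where the theorem of [1] does not apply, even after many rounds of tightening. We combine the features of the triangle example in [1] with the standard clique example for lift-and-project methods (see [6]).

Let $P=\{\mathbf z\in[0,1]^n: z_i+z_j\le1\text{ for }i\ne j\}$, whose labelings are $\mathbf 0,\mathbf e_1,\dots,\mathbf e_n$. Let $\Phi(\mathbf x,\mathbf z)=(x_iz_i)_{i\le n}$. Instance $i$ has $x_i=4$, all other features equal to 3, and label $\mathbf e_i$. Split on the coordinates in order, stopping at the first 1. Each leaf contains a single labeling, so $\mathbf w^*=\mathbf 1/\sqrt n$ makes the data $(n+1,1/\sqrt n)$-separable.

The level-$k$ Sherali–Adams relaxation [5] consists of the points $\boldsymbol\zeta_\emptyset$ that arise from consistent weighted points at all nodes with $|\alpha|\le k$, with $\mu_\emptyset=1$. It contains $p\mathbf 1$ for $p=1/(k+2)$, as the following choices show.

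- A node with $j$ zeros and no ones gets mass $1-jp\ge2p$. Its vector equals $p$ on the free coordinates and 0 elsewhere.
- A node whose only 1 is at coordinate $i$ gets $(p,p\mathbf e_i)$.
- All other nodes get $(0,\mathbf 0)$.

Any $\mathbf w$ that ranks all $n$ correct labels strictly first has $w_1>0$ and $4w_j>3w_1$ for all $j$. On instance 1 it gives $p\mathbf 1$ a score of at least $p\,(4+\tfrac94(n-1))\,w_1$. This exceeds the score $4w_1$ of the label whenever $k\le n/2-2$. At these levels, no weights separate the data algorithmically.

### 3.2 Branching menus

A learner may have partial knowledge of how the trees branch.

**Definition 2.** *A **menu** assigns to each input and each incomplete node $\alpha$ a nonempty set $I(\alpha)$ of free coordinates, computable in time polynomial in $\sigma$. A tree **follows** the menu if it splits each internal node $\alpha$ on a member of $I(\alpha)$. The menu has **width** at most $W$ if, for each input, each labeling agrees with at most $W$ of the nodes reachable from $\emptyset$ by such splits.*

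The choice within $I(\alpha)$ may depend on $\mathbf w^*$ in any way. The table gives examples.

| Permitted branching | Width at most |
|---|---|
| One rule that ignores the weights | $n+1$ |
| Any of $K$ given variable orders | $Kn+1$ |
| At each node, any of the first $c$ free coordinates | $n^{O(c)}$ |
| Anything for $D$ levels, then a fixed order | $(n+1)^{D+1}$ |
| Anything (the *unrestricted* menu) | $2^n$ |

## 4 Insufficiency of small trees

With $\mathbf w^*$ and a certificate in hand, one can predict by solving $S$ linear programs. We show that learning can cost far more. In our example the weights identify a hidden set of coordinates on which branching works.

### 4.1 A relaxation with a hidden branching set

Fix integers $1\le r\le a\le b<n$. Let $\ell=n$ and $\Phi(\mathbf x,\mathbf z)=\mathbf z$. For a node $\alpha$, define
$$h_\alpha(\mathbf z)=\sum_{i:\alpha_i=0}z_i+\sum_{i:\alpha_i=1}(1-z_i).$$
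For $\mathbf y\in\{0,1\}^n$ and a set $A$ of $a$ coordinates, let $P(\mathbf y,A)$ be the subset of $[0,1]^n$ defined by
$$h_\alpha(\mathbf z)\ge1\qquad\text{for all }\alpha\text{ with }|\alpha|=b\text{ that disagree with }\mathbf y,\tag{2}$$
$$h_\alpha(\mathbf z)\ge h_{\mathbf y}(\mathbf z)/n\qquad\text{for all }\alpha\text{ with }|\alpha|=b\text{ that agree with }\mathbf y,\tag{3}$$
$$h_\alpha(\mathbf z)\ge h_{\mathbf y}(\mathbf z)/(bn)\qquad\text{for all }\alpha\text{ with domain }A.\tag{4}$$
The point $\mathbf y$ is feasible. By (4), it is the only feasible point that is integral on $A$.

Suppose $\mathbf y$ has fewer than $r$ ones in $A$, and let $\mathbf w^*=-\mathbf 1_A/\sqrt a$. Split on the coordinates of $A$ in order, stopping when $r$ ones have been assigned or $A$ is exhausted. At a leaf with $r$ ones, every point has $\mathbf w^*\cdot\Delta(\mathbf z)\ge1/\sqrt a$. The other leaves contain no point except possibly $\mathbf y$. A leaf is determined by its set of ones, so there are at most $\sum_{j\le r}\binom aj$ leaves. We have a certificate with
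$$S\le(ea/r)^r,\qquad\gamma=1/\sqrt a,\qquad R=\sqrt n.\tag{5}$$

For $\mathbf z$ in the cube, let $B(\mathbf z)$ be the $b$ coordinates closest to $\{0,1\}$, and let $\alpha(\mathbf z)$ be their rounding, with ties broken by a fixed rule. Then $\alpha(\mathbf z)$ minimizes $h_\alpha(\mathbf z)$ over all nodes of size $b$.

We define three oracles. Each checks the box constraints first, returns the first violated inequality it finds, and accepts if it finds none.

- $\mathcal O_{\mathbf y,A}$ checks the inequality (2) or (3) belonging to $\alpha(\mathbf z)$, then the rest of (2) and (3) in a fixed order, and then (4). It is a separation oracle for $P(\mathbf y,A)$.
- $\mathcal O_{\mathbf y}$ does the same but omits (4).
- $\mathcal O_0$ checks only $h_{\alpha(\mathbf z)}(\mathbf z)\ge1$.

**Claim 1.** *Let $\mathbf z\in[0,1]^n$. If $A\not\subseteq B(\mathbf z)$, then $\mathcal O_{\mathbf y,A}$ and $\mathcal O_{\mathbf y}$ give the same answer at $\mathbf z$. If $\alpha(\mathbf z)$ disagrees with $\mathbf y$, then $\mathcal O_{\mathbf y}$ and $\mathcal O_0$ give the same answer at $\mathbf z$.*

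*Proof.* Note that $h_{\mathbf y}(\mathbf z)/n\le1$. For the first statement we need only consider $\mathbf z$ satisfying (2) and (3). Then $h_{\alpha(\mathbf z)}(\mathbf z)\ge h_{\mathbf y}(\mathbf z)/n$, so one of its $b$ terms is at least $h_{\mathbf y}(\mathbf z)/(bn)$. Every coordinate outside $B(\mathbf z)$ is at least this far from both 0 and 1. Since $A$ contains such a coordinate, (4) holds.

For the second statement, if $h_{\alpha(\mathbf z)}(\mathbf z)<1$, both oracles return that inequality. Otherwise $h_\alpha(\mathbf z)\ge1$ for every $\alpha$ of size $b$, and both accept. □

### 4.2 Learning with oracle access

Consider a randomized learner with unlimited computing power that knows the feature map and all numerical parameters. It learns about an instance only through its oracle and, after predicting, its label. In each round it makes at most $Q$ calls, which may go to current or earlier oracles.

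**Theorem 1.** *Let $0<\theta\le1/2$. For every such learner and every $m$, there is an $(S,\gamma)$-separable sequence of $m$ instances, with parameters as in (5), on which the learner errs in all $m$ rounds with probability at least*
$$1-m\Big[(ea\theta/r)^r+Q(b/n)^a+(Q+1)e^{-\theta b}\Big].\tag{6}$$

*Proof.* Choose $A$ uniformly among sets of size $a$. Given $A$, draw the labels $\mathbf y^t$ independently, each with independent Bernoulli$(\theta)$ coordinates conditioned on having fewer than $r$ ones in $A$. Round $t$ presents $\mathcal O_{\mathbf y^t,A}$. Every resulting sequence is separable as in (5), so by averaging it suffices to prove (6) for this random sequence. We modify the experiment twice.

First, remove the conditioning, so that the labels are independent of $A$. This changes the probability of any event by at most $m\binom ar\theta^r\le m(ea\theta/r)^r$.

Second, replace each $\mathcal O_{\mathbf y^t,A}$ by $\mathcal O_{\mathbf y^t}$. The whole interaction is now independent of $A$, so each query in the cube has $A\subseteq B(\mathbf z)$ with probability $\binom ba/\binom na\le(b/n)^a$. By Claim 1, the two interactions coincide unless this happens. The replacement therefore changes probabilities by at most $mQ(b/n)^a$.

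In the modified experiment, fix a round $t$, the earlier labels and the learner's coins. Run round $t$ up to its prediction with $\mathcal O_0$ in place of $\mathcal O_{\mathbf y^t}$. The queries and prediction of this run do not depend on $\mathbf y^t$. Since $\theta\le1/2$, a fixed assignment to $b$ or more coordinates agrees with $\mathbf y^t$ with probability at most $(1-\theta)^b\le e^{-\theta b}$. Hence, except with probability $(Q+1)e^{-\theta b}$, the prediction is wrong and no query has $\alpha(\mathbf z)$ agreeing with $\mathbf y^t$. In that case Claim 1 shows that the run with $\mathcal O_{\mathbf y^t}$ is identical. A union bound over rounds gives (6). □

### 4.3 Discussion

All of these sequences have $R^2/\gamma^2\le n^2$. Fix any positive integer $c$ and let $m=n^c$. Each of the following choices makes (6) tend to 1 as $n\to\infty$.

1. **Polynomial trees.** For fixed $\beta\in(0,\frac12)$, take $a=\lceil n^{1/2-\beta}\rceil$, $b=\lfloor n/2\rfloor$, $\theta=a/n$, $r=\lceil c/\beta\rceil$ and $Q=e^{a/4}$. The first term in brackets is $O(n^{-2c})$ and the others are $O(e^{-a/4})$. Thus $S$ is polynomial in $n$, yet $\exp(n^{1/2-\beta}/4)$ calls per round do not suffice.

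2. **Larger trees.** Given $S$ with $\ln^3n\le\ln S\le n/100$, take $r=\lfloor\ln S/\ln n\rfloor$ and $a=\lfloor\sqrt{nr}/e\rfloor$, and define $b,\theta,Q$ as in item 1. Then $(ea/r)^r\le S$, and the first term in brackets is at most $e^{-r}$. The insufficient budget is
$$Q=\exp\Big(\Omega\big(\sqrt{n\ln S/\ln n}\big)\Big).$$

3. **Menus.** Take $r=9c$, any integer $a\in[r,n^{1/5}]$, $b=\lfloor n^{3/4}\rfloor$, $\theta=n^{-1/2}$ and $Q=n^{a/8}$. The three terms are at most $n^{-2c}$, $n^{-9c/8}$ and $\exp(-\Omega(n^{1/4}))$. Here $S\le n^{2c}$, and the certificates follow a known menu of width $W=(n+1)^{a+1}$. Since $Q\ge W^{1/20}$ for large $n$, a fixed positive power of $W$ is necessary.

Solving an LP over a face of $P$ takes polynomially many oracle calls. These bounds therefore apply, up to polynomial factors, to learners that access $P$ by solving such LPs. One such learner is the perceptron with exact branch-and-bound inference.

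## 5 Learning bounds under branching

The perceptron needs a prediction that scores at least as well as $\mathbf y$ under the current weights and, if wrong, loses to $\mathbf y$ by nearly $\gamma$ under $\mathbf w^*$. We look for a point that can be decomposed along every possible tree, with little mass reaching any one unresolved node. When no such point scores well enough, duality provides a way to guess part of $\mathbf y$.

Fix a menu and an integer $H\ge2$. To *expand* an incomplete node $\alpha$ is to add its children $\alpha^{i0},\alpha^{i1}$ for every $i\in I(\alpha)$. A *diagram* rooted at $\rho$ is obtained from $\{\rho\}$ by a sequence of expansions, with identical assignments treated as one node. Its unexpanded nodes form its *frontier* $F$.

A *system* on the diagram places a weighted point at each node, with $\mu_\rho=1$, so that (1) holds for every expanded $\alpha$ and every $i\in I(\alpha)$. Its *root point* is $\boldsymbol\zeta_\rho\in P_\rho$, and its score is $s(\boldsymbol\zeta_\rho)$. The system is *spread* if
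$$\mu_\alpha\le1/H\quad\text{for all }\alpha\in F.$$

**Claim 2.** *Let $0<\gamma\le R$. Suppose the unit vector $\mathbf w^*$ has a $\gamma$-certificate at $\rho$ that follows the menu and has at most $S$ leaves. Then every spread system on a diagram rooted at $\rho$ satisfies*
$$\mathbf w^*\cdot\Delta(\boldsymbol\zeta_\rho)\ge\gamma-2SR/H.$$

*Proof.* Let $\mathcal T$ be the certificate. Grow a tree $\mathcal U$ from $\rho$ inside the diagram, stopping at frontier nodes. At an expanded node that is internal in $\mathcal T$, split as $\mathcal T$ does. At any other expanded node, split on any coordinate in its menu. By induction, each node of $\mathcal U$ is either an internal node of $\mathcal T$ or extends (possibly equals) a leaf of $\mathcal T$.

Call a leaf of $\mathcal U$ *exceptional* if it is internal in $\mathcal T$ or agrees with $\mathbf y$. The tree $\mathcal T$ has at most $S-1$ internal nodes, and at most one leaf of $\mathcal U$ agrees with $\mathbf y$. All leaves of $\mathcal U$ lie in $F$, so the exceptional leaves have total mass $\pi\le S/H$.

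Any other leaf $\alpha$ extends a leaf $\lambda$ of $\mathcal T$, so $P_\alpha$ is a face of $P_\lambda$ that omits $\mathbf y$. Its vertices are vertices of $P_\lambda$ other than $\mathbf y$. Hence $\mathbf w^*\cdot\Delta\ge\gamma$ on all of $P_\alpha$. At exceptional leaves we still have $\mathbf w^*\cdot\Delta\ge-R$.

By (1), the weighted points at the leaves of $\mathcal U$ sum to $(1,\boldsymbol\zeta_\rho)$. Since $\Delta$ is affine,
$$\mathbf w^*\cdot\Delta(\boldsymbol\zeta_\rho)\ge(1-\pi)\gamma-\pi R\ge\gamma-2SR/H.\qquad\square$$

**Claim 3.** *There is a randomized procedure,* Probe, *that takes $\mathbf w$ and a diagram rooted at $\rho$. It may record the root point of a spread system, and it may return a frontier node. For every labeling $\mathbf y\in P_\rho$, at least one of the following holds:*

1. Probe *records a point whose score is at least $s(\mathbf y)$.*
2. Probe *returns a node, and this node agrees with $\mathbf y$ with probability at least $1/H$.*

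*The running time is polynomial in $\sigma$, $\ln H$, the size of the diagram and the encoding length of $\mathbf w$. The encoding length of the recorded point is polynomial in the first three of these.*

*Proof.* The systems form a polytope, since each defining inequality $\mathbf c\cdot\mathbf z\le c_0$ of $P_\alpha$ becomes the linear constraint $\mathbf c\cdot\boldsymbol\zeta_\alpha\le c_0\mu_\alpha$. To separate over this polytope, check the equations and the constraints $\mathbf 0\le\boldsymbol\zeta_\alpha\le\mu_\alpha\mathbf 1$, and then query the oracle at $\boldsymbol\zeta_\alpha/\mu_\alpha$ for each $\alpha$ of positive mass.

Probe computes the largest score $v$ of a spread system and records the root point of an optimal vertex. If there is no spread system, it sets $v=-\infty$ and records nothing. If no system at all has score greater than $v$, it stops without returning a node.

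Otherwise, let $G$ be the nonempty polytope of systems with score at least $v$. Every system in $G$ has $\max_{\alpha\in F}\mu_\alpha\ge1/H$. If one did not, mixing in a small amount of a system with score greater than $v$ would give a spread system with score greater than $v$. By the minimax theorem, there is a distribution $q$ on $F$ such that
$$\sum_{\alpha\in F}q_\alpha\mu_\alpha\ge1/H\quad\text{for every system in }G.\tag{7}$$
The distributions satisfying (7) form a polytope with one inequality for each vertex of $G$. We can separate over it by optimizing over $G$, so we can find such a $q$ in polynomial time. Probe returns a node drawn from $q$.

Now let $\mathbf y\in P_\rho$ be a labeling. If $s(\mathbf y)\le v$, the first alternative holds. Otherwise, place $(1,\mathbf y)$ at the nodes that agree with $\mathbf y$ and $(0,\mathbf 0)$ at all others. This is a system of score $s(\mathbf y)>v$, so Probe returns a node. Applying (7) to this system gives the second alternative. □

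### 5.1 Perceptron

**Theorem 2.** *Let a sequence of instances be $(S,\gamma)$-separable, with $0<\gamma\le R$. Put*
$$H=\lceil8SR^3/\gamma^3\rceil,\qquad L=\ln H.$$
*There is a randomized inference procedure, given $H$ and $\delta\in(0,1)$, for which the following holds with probability at least $1-\delta$. The structured perceptron makes at most $\lceil R^2/\gamma^2\rceil$ mistakes, and each round $t$ takes time $C\cdot\mathrm{poly}(\sigma)\cdot\ln(2t/\delta)$, where:*

*(a) for arbitrary certificates and $L\le n$,*
$$C=\exp\Big(O\big(\sqrt{nL\ln(en/L)}\big)\Big);$$

*(b) for certificates that follow a known menu of known width $W$,*
$$C=(WH)^{O(1)}.$$

By Section 4.3, the exponent in (a) is optimal up to a factor $O(\ln n)$ for $\ln^3n\le\ln S\le n/100$. The dependence on $W$ in (b) is optimal up to the degree of the polynomial.

*Proof.* Set $\epsilon=\gamma^2/(4R^2)\le1/4$ and $\gamma'=(1-\epsilon)\gamma$. The choice of $H$ gives $\gamma-2SR/H\ge\gamma'$.

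Sections 5.2 and 5.3 construct randomized *trials* that record candidate points in $P$, without using $\mathbf y$. Each candidate is a labeling or a point recorded by Probe. The trials have two properties.

- **(P1)** Every candidate $\mathbf z\ne\mathbf y$ satisfies $\mathbf w^*\cdot\Delta(\mathbf z)\ge\gamma'$.
- **(P2)** With probability at least $p$, some candidate satisfies $s(\mathbf z)\ge s(\mathbf y)$.

Labelings always satisfy (P1), because each is a vertex of $P_\lambda$ for some leaf $\lambda$ of the certificate.

In round $t$, run $\lceil p^{-1}\ln(2t^2/\delta)\rceil$ independent trials. Predict the highest-scoring candidate $\hat{\mathbf z}$, or any vertex of $P$ if there is no candidate. By (P2), all trials in the round fail with probability at most $\delta/(2t^2)$. These probabilities sum to less than $\delta$.

Suppose no round fails. Then each mistake has
$$\mathbf w\cdot\Delta(\hat{\mathbf z})\le0,\qquad\mathbf w^*\cdot\Delta(\hat{\mathbf z})\ge\gamma',\qquad\|\Delta(\hat{\mathbf z})\|\le R.$$
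As in [1, 2], each update increases $\|\mathbf w\|^2$ by at most $R^2$ and increases $\mathbf w^*\cdot\mathbf w$ by at least $\gamma'$. After $M$ mistakes we have $M\gamma'\le R\sqrt M$. Since $(1-\epsilon)^{-2}<1+4\epsilon$ on $(0,1/4]$,
$$M\le\frac{R^2}{\gamma'^2}<\frac{R^2}{\gamma^2}(1+4\epsilon)=\frac{R^2}{\gamma^2}+1.$$
Thus $M\le\lceil R^2/\gamma^2\rceil$.

The weight vector is a sum of at most $H$ updates. By Claim 3, its encoding length stays polynomial in $\sigma$, $H$ and the largest diagram size. It remains to construct the trials and bound their cost.

### 5.2 Trials for arbitrary trees

We use the unrestricted menu and a parameter $k\le n$. A trial starts at $\rho=\emptyset$ and proceeds as follows.

1. If $\rho$ has at most $k$ free coordinates, enumerate its completions, record all labelings in $P_\rho$, and stop.
2. Otherwise, call Probe on the diagram of all nodes that extend $\rho$ by at most $k$ coordinates. Its frontier consists of the extensions by exactly $k$.
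3. If Probe returns no node, stop. Otherwise replace $\rho$ by the returned node and go to step 1.

To prove (P1), observe that a certificate at $\emptyset$ gives a certificate at any $\rho$. At each split on a coordinate fixed by $\rho$, keep only the matching child. The number of leaves does not increase, and the face at each new leaf is a face of the one at an old leaf. Claim 2 therefore applies to every call, whether or not $\rho$ agrees with $\mathbf y$.

To prove (P2), suppose that the current $\rho$ agrees with $\mathbf y$. By Claim 3, the call either records a point of score at least $s(\mathbf y)$, or moves to a node agreeing with $\mathbf y$ with probability at least $1/H$. There are at most $n/k$ moves. If all of them agree with $\mathbf y$ and the trial reaches its final enumeration, it records $\mathbf y$ itself. So (P2) holds with $p=H^{-n/k}$.

Each diagram has at most $\sum_{j\le k}\binom nj2^j\le(2en/k)^k$ nodes. We may therefore take
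$$\ln C=O\big(nL/k+k\ln(2en/k)\big).$$
Let $\Lambda=\ln(en/L)$ and $k=\lceil\sqrt{nL/\Lambda}\rceil$. Since $1\le L\le n$, we have $1\le\Lambda\le n$, and hence $k\le n$ and $k\le2\sqrt{nL/\Lambda}$. Also,
$$\ln(2en/k)\le\ln(2e)+\tfrac12(\Lambda-1)+\tfrac12\ln\Lambda\le2\Lambda.$$
Both terms in $\ln C$ are thus $O(\sqrt{nL\Lambda})$, which proves (a).

### 5.3 Trials for menus

Here a trial grows a single diagram, initially $\{\emptyset\}$. It calls Probe up to $N=2WH$ times and acts on each outcome as follows.

- If no node is returned, the trial stops.
- If an incomplete node is returned, the trial expands it.
- If a complete node is returned, the trial records the labeling in its face, if there is one. The node stays in the frontier.

Property (P1) follows from Claim 2 with $\rho=\emptyset$.

For (P2), call a step *active* if it begins before any candidate of score at least $s(\mathbf y)$ has been recorded. An active step *succeeds* if it records such a candidate or expands a node that agrees with $\mathbf y$. A returned complete node that agrees with $\mathbf y$ causes $\mathbf y$ to be recorded. Hence, by Claim 3, each active step succeeds with conditional probability at least $1/H$.

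At most $W-1$ reachable incomplete nodes agree with $\mathbf y$, and none is expanded twice. There are therefore at most $W$ successes, and the expected number of active steps is at most $WH$. By Claim 3, a trial cannot stop early without a candidate of score at least $s(\mathbf y)$. So it fails only if all $N$ steps are active, and Markov's inequality gives (P2) with $p=1/2$.

The diagram never has more than $1+2nN$ nodes. This proves (b) and completes the proof of Theorem 2. □

### 5.4 Instances without a certificate

Property (P2) does not use separability, so the mistake bound tolerates exceptions. Suppose all but $K$ rounds have a suitable certificate for $\mathbf w^*$. Each exceptional update lowers $\mathbf w^*\cdot\mathbf w$ by at most $R$. With probability at least $1-\delta$, therefore,
$$M\gamma'-K(\gamma'+R)\le R\sqrt M\le\frac{M\gamma'}2+\frac{R^2}{2\gamma'}.$$
Using $\gamma'\ge3\gamma/4$ and $\gamma\le R$, we obtain $M\le R^2/\gamma^2+1+5KR/\gamma$.

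## 6 Related work

Theorem 2 extends the perceptron bound of Kulesza and Pereira [1], and its final counting step is the usual argument of [1, 2]. Finley and Joachims [8] and Martins et al. [9] analyze max-margin learning with relaxations. Meshi et al. [3] explain why such training favors tightness and show that tightness generalizes. These papers work with a given relaxation and do not bound mistakes in terms of the search effort needed by the target weights.

Daumé and Marcu [10] and Huang et al. [11] prove mistake bounds for inexact search under separability conditions on search states. Property (P2) supplies what [11] calls a violation. The closest antecedent of Claim 2 is the beam-margin analysis of Xu, Fern and Yoon [12]. They allow a bounded number of competitors to violate the margin and dilute their effect by averaging over a wider beam. For a single known branching rule, that idea can be applied directly to the nodes visited by best-first search. When the rule is unknown, the visited nodes need not lie in the certificate at all. Spread systems address this by making one point an average along all permitted trees at once.

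Lee et al. [13] train a parser so that A* search becomes efficient. Pan and Srikumar [14] learn a search heuristic for an already trained model. Balcan et al. [15] learn branching rules for programs whose objectives are observed. To our knowledge, no earlier work gives a mistake bound with subexponential inference for unknown objectives and arbitrary small trees, or a corresponding lower bound.

Several of our tools come from elsewhere. Systems on the diagrams of Section 5.2 are Sherali–Adams lifts [5]. Cornuéjols and Dubey [19] compare the strength of such lifts with branch-and-bound. The inequalities (2) are modeled on the cropped cube of Chvátal, Cook and Hartmann [7]. Claim 3 is a version of the LP duality between spread measures and fractional covers used by Talagrand [18]. The square-root balance in Section 5.2 parallels the size–degree and size–width trade-offs of proof complexity [16, 17].

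## 7 Conclusion

The perceptron bound does not require a tight relaxation. It is enough that the target weights admit small branch-and-bound trees, even if the learner never finds those trees. For trees of polynomial size and an inverse-polynomial relative margin, the cost is polynomial when branching is confined to a menu of polynomial width, and $2^{\tilde O(\sqrt n)}$ in general.

Some questions remain. Our general upper and lower bounds differ by a logarithmic factor in the exponent. The lower bound uses oracle access to a polytope with exponentially many constraints, so it leaves room for faster learners on explicitly given Markov random fields. We also do not know whether the inference procedures can be derandomized, or extended to certificates that use weight-dependent cutting planes.

## References

[1] A. Kulesza and F. Pereira. Structured learning with approximate inference. In *NIPS*, 2007.

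[2] M. Collins. Discriminative training methods for hidden Markov models: Theory and experiments with perceptron algorithms. In *EMNLP*, 2002.

[3] O. Meshi, M. Mahdavi, A. Weller, and D. Sontag. Train and test tightness of LP relaxations in structured prediction. In *ICML*, 2016.

[4] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[5] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3), 1990.

[6] M. Laurent. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Mathematics of Operations Research*, 28(3), 2003.

[7] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115, 1989.

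[8] T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. In *ICML*, 2008.

[9] A. F. T. Martins, N. A. Smith, and E. P. Xing. Polyhedral outer approximations with application to natural language parsing. In *ICML*, 2009.

[10] H. Daumé III and D. Marcu. Learning as search optimization: Approximate large margin methods for structured prediction. In *ICML*, 2005.

[11] L. Huang, S. Fayong, and Y. Guo. Structured perceptron with inexact search. In *NAACL-HLT*, 2012.

[12] Y. Xu, A. Fern, and S. Yoon. Learning linear ranking functions for beam search with application to planning. *Journal of Machine Learning Research*, 10:1571–1610, 2009.

[13] K. Lee, M. Lewis, and L. Zettlemoyer. Global neural CCG parsing with optimality guarantees. In *EMNLP*, 2016.

[14] X. Pan and V. Srikumar. Learning to speed up structured output prediction. In *ICML*, 2018.

[15] M.-F. Balcan, T. Dick, T. Sandholm, and E. Vitercik. Learning to branch. In *ICML*, 2018.

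[16] M. Clegg, J. Edmonds, and R. Impagliazzo. Using the Groebner basis algorithm to find proofs of unsatisfiability. In *STOC*, 1996.

[17] E. Ben-Sasson and A. Wigderson. Short proofs are narrow—resolution made simple. *Journal of the ACM*, 48(2), 2001.

[18] M. Talagrand. Are many small sets explicitly small? In *STOC*, 2010.

[19] G. Cornuéjols and Y. Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv preprint, 2023.
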